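# A (1+η)-Optimal Power–Delay Tradeoff for Multi-User Mobile-Edge Computing Without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile-edge computing (MEC) system saves power by letting tasks wait for good channels and slow CPUs. For $N$ devices sharing a band and a server, Mao, Zhang, Song and Letaief proved an $[O(1/V),O(V)]$ tradeoff between excess power and backlog. We replace this order bound by a comparison with the exact optimum. Under their Slater condition, for every $V>0$ and $\eta\in(0,1)$, an online algorithm that does not know the distributions brings "$V\times$ excess power $+$ backlog" within a factor $1+\eta$ of the best causal policy. Its work is counted in convex programs of size $O(N)$. The average number of programs per slot depends on $V$, $\eta$ and bounds on the per-device parameters, but not on $N$. For regular systems (smooth fading, unsaturated CPUs and nondegenerate traffic) whose optimal Lagrange multipliers are given, we also remove the dependence on $V$, and three programs per slot suffice for large $V$. The constants are very large, so the results concern tractability rather than deployment.

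## I. Introduction

MEC lets a device divide its computation between its own CPU and a nearby server. Transmit power depends on fading, and CPU power is convex in the speed. Buffering therefore saves energy at both ends of the link, at the price of delay. The best exchange between the two is the value of a Markov decision process with $2N$ coupled buffers, and direct dynamic programming is exponential in $N$. This paper asks how closely a tractable online algorithm can approach that value.

### A. Related Works

Mao *et al.* [1] applied Lyapunov optimization [2] to this system. Their Theorem 1 bounds the excess power by $O(1/V)$ and, under a Slater condition, the backlog by $O(V)$. Recent MEC algorithms carry guarantees of the same form [3].

Better orders are known in related models. Berry and Gallager [4] showed that, for a link with strictly convex power, excess power $\delta$ forces delay $\Omega(\delta^{-1/2})$. Neely [5] extended this bound to downlinks and attained it up to a logarithm. Huang and Neely [6] obtained $[O(1/V),O(\sqrt V\log^2V)]$ for networks with a locally smooth dual function, allowing a small fraction of drops. These results are asymptotic in $V$ for a fixed network. As noted in [7], tradeoff-optimal algorithms need not optimize the coefficient of the delay.

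Methods based on decision processes [7], [8] address delay directly, but their exact forms work on a joint state space. For weakly coupled decision processes, optimality gaps that vanish as $N\to\infty$ are known [9], [10]. Our setting allows every $N$, dependent devices and a second stage of buffers. We also measure the error relative to the *excess* power, which tends to zero along the curve.

The closest algorithmic work is that of Cetin, Chen and Goldberg [11] and of Zhang and Jaillet [12]. They solve finite-horizon convex stochastic programs online by recursively simulated gradient steps. Lemma 2 is a version of their method, with an analysis in the style of [13]. The method alone does not give a long-run backlog guarantee, since a small average error may leave one buffer unstable. We also borrow frame-based drift arguments [2], [7], periodic review with safety stocks [14], and the use of mutual information to control the reuse of data [15].

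### B. Contributions

- Under the hypotheses of [1], including the Slater condition, we attain the optimal tradeoff to a factor $1+\eta$ at any given $V$, without knowing the distributions. For bounded per-device parameters, the number of convex programs per slot is independent of $N$ (Theorem 1).
- For regular systems with given multipliers, this number is also independent of $V$ (Theorem 2). One complexity bound then covers the whole curve, including the limit of vanishing excess power. We know of no earlier guarantee of this kind.
- For regular systems, the optimal value is $\Theta(N(1+V^{1/3}))$. This is the square-root law of [4], [5], with constants independent of $N$.

### C. Organization

Sections II and III give the model and the problem. Section IV presents the algorithms, Section V analyzes them, and Section VI concludes. Longer proofs are in the Appendix.

## II. System Model

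We use the model of [1], with $N$ devices, an $M$-core server and slots of length $\tau$. The state $\xi(t)=(A_i(t),\Gamma_i(t))_{i\le N}$ lists the arrivals and channel gains. It is observed at the start of slot $t$ and is i.i.d. over time. Its components may be dependent.

### A. Task Queueing Model

Arrivals satisfy $0\le A_i\le A_{i,\max}$ and $\mathbb EA_i=\lambda_i$. In each slot, device $i$ executes $l_i$ bits and offloads $r_i$ bits, and the server executes $s_i$ of that device's bits. The buffers start empty and obey

$$Q_i(t+1)=(Q_i-l_i-r_i)^++A_i,\qquad T_i(t+1)=(T_i-s_i)^++\min\{(Q_i-l_i)^+,r_i\}.$$

### B. Local Execution Model

A bit of device $i$ needs $L_i$ cycles, and we number the devices so that $L_1\le\dots\le L_N$. Frequency $f_i\le f_{i,\max}$ gives $l_i=\tau f_i/L_i$ at power $\kappa_{{\rm mob},i}f_i^3$.

### C. MEC Server Execution Model

With powers $p_i\le p_{i,\max}$ and bandwidth shares $\alpha_i\geq 0$, $\sum_i\alpha_i\le1$,

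$$r_i=\alpha_i\omega\tau\log_2\Big(1+\frac{\Gamma_ip_i}{\alpha_iN_0\omega}\Big).$$

Let $R_i$ be this rate at $\alpha_i=1$, $p_i=p_{i,\max}$. The cores run at frequencies $f_{C,m}\le f_{C_m,\max}$ and supply $\sigma=\tau\sum_mf_{C,m}$ cycles, so $\sum_iL_is_i\le\sigma$. The weighted power is

$$P=\sum_iw_i(p_i+\kappa_{{\rm mob},i}f_i^3)+w_{N+1}\sum_m\kappa_{{\rm ser},m}f_{C,m}^3 .$$

## III. Problem Formulation

### A. Performance Metrics

Write $\operatorname{avg}Y=\limsup_{T}\frac1T\sum_{t<T}\mathbb EY(t)$. Let $P^*$ be the infimum of $\operatorname{avg}P$ over mean rate stable policies. For a causal policy $\pi$, define

$$J_V(\pi)=\operatorname{avg}\Big[V(P-P^*)+\sum_i(Q_i+T_i)\Big],\qquad J_V^*=\inf_\pi J_V(\pi).$$

The competing policies may know all distributions and use unlimited computation. Backlog measures delay by Little's law, so varying $V$ traces the optimal power–delay curve.

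The expected backlog grows by at most $\sum_i\lambda_i$ per slot. Hence finite $J_V$ implies mean rate stability. Since $Q_i(t+1)\ge A_i(t)$, it follows that $J_V^*\ge\sum_i\lambda_i$.

**Assumption 1.** Some stationary randomized policy satisfies $\lambda_i\le\mathbb E[l_i+r_i]-\epsilon$ and $\mathbb Er_i\le\mathbb Es_i-\epsilon$ for all $i$. For a known $K_0\ge1$:

- $\epsilon$, $\tau$, $N_0$, $L_i$ and $\sum_i\lambda_i/N$ lie in $[1/K_0,K_0]$;
- the weights, capacitances, peak frequencies, peak powers, $A_{i,\max}$ and $M/N$ are at most $K_0$;
- $\mathbb Ee^{R_i/K_0}\le2$.

Every system in [1] with nonzero traffic that meets the Slater condition satisfies this for some $K_0$, because $\mathbb E\Gamma_i<\infty$ there. Below, $K$ denotes constants that depend only on $K_0$, and $K_1$ is a fixed, sufficiently large one. Constants $C$ may also depend on algorithm parameters, but never on $N$.

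### B. A Convex Reformulation

An *action* is a tuple $u=(l,r,\sigma,P)$ such that $(l,r,\sigma)$ can be realized with weighted power at most $P$, and $P$ is at most the peak weighted power. The rates are jointly concave in $(\alpha,p)$, so the actions form a compact convex set $U(\xi)$. We use the norm $\|u\|^2=\sum_i(l_i^2+r_i^2)+(\sigma^2+P^2)/N$.

An *operation* is one projection onto $U(\xi)$ or one linear minimization over it, together with $O(N)$ arithmetic. Both are convex programs with $O(N)$ variables. As in [1], we treat them as solved exactly.

The controller keeps $2N$ *counters* with weights $\beta_j$:

$$\Theta_j(t+1)=(\Theta_j(t)-d_j)^++a_j,\qquad x_j:=a_j-d_j. \tag{1}$$

- The counter of device $i$ has $a=A_i$, $d=l_i+r_i$ and weight $1$.
- The server counter $W_k$, $k\le N$, has $a=\sum_{i\le k}L_ir_i/N$, $d=\sigma/N$ and weight $N(1/L_k-1/L_{k+1})$, where $1/L_{N+1}=0$.

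The device counters and $W_N$ are the *main* counters, and $W_N$ has index $0$. For counter vectors put $|v|=\sum_j\beta_j|v_j|$, $\langle v,v'\rangle=\sum_j\beta_jv_jv_j'$ and $\|v\|^2=\langle v,v\rangle$.

Let $\rho_j(\xi)$ be the value of $a_j+d_j$ when each $l_i$, $r_i$ and $\sigma$ is at its own maximum. Assumption 1 gives $\sum_j\beta_j\le KN$ and $\mathbb Ee^{\rho_j/K}\le2$. The maps $u\mapsto a$ and $u\mapsto d$ are $K$-Lipschitz. The Slater policy has $\mathbb Ex_j\le-\epsilon_0:=-K_0^{-2}$ for all $j$, so it keeps every $\mathbb E\Theta_j$ below $K$.

**Lemma 1.** If the server gives priority to smaller indices, then $\sum_i(Q_i+T_i)\le|\Theta|$. Conversely, the actions of any policy can be trimmed, without raising power, so that $|\Theta|$ is at most that policy's backlog and $d_j\le\Theta_j$ for all main counters.

*Proof.* The weighted sum of the quantities $\sum_{i\le k}L_iT_i/N$ equals $\sum_iT_i$. Also, $\sum_{i\le k}L_i(T_i-s_i)^+\ge(\sum_{i\le k}L_iT_i-\sigma)^+$, with equality under priority. Induction on $t$ gives the first claim. For the second, lower $l_i$ and $r_i$ to the numbers of real bits handled and use the same induction. Then lower $\sigma$ to $\min\{\sigma,NW_N\}$. This changes no counter, because $W_k\le W_N$. ∎

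In particular, $N/K_0\le J_V^*\le K(1+V)N$. Both algorithms below use the priority rule.

### C. Regular Systems

For a price vector $y$ on the main counters, a *best response* minimizes $P+\langle y,x\rangle$ over $U(\xi)$. This is the per-slot problem of [1], with prices in place of scaled queue lengths.

**Assumption 2 (regularity).**

1. The weights, capacitances, peak powers, $M/N$ and $\operatorname{Var}A_i$ are at least $1/K_0$. Arrivals are independent of gains.
2. Given the other gains, $\Gamma_i$ has a density at most $K_0\gamma^{-1}e^{-\gamma/K_0}$.
3. There is a price vector $y^*$ whose best response $u^\circ$, with net inputs $x^\circ$, has $\mathbb Ex_j^\circ=0$ on the main counters. Moreover:
   - $y_i^*-y_0^*L_i/L_N\in[1/K_0,K_0]$ for all $i$;
   - under $u^\circ$, all CPU frequencies are at least $1/K_0$ away from both of their limits;
   - under $u^\circ$, the devices with $L_i=L_N$ offload at least $N/K_0$ cycles per slot on average.

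**Remark 1.** Condition 2 covers independent Rayleigh, Rician and Nakagami fading. One $K_0$ can serve all $N$. For example, take identical devices with independent Rayleigh fading, $M=N$ and $\omega\propto N$. Fix $y_i^*-y_0^*>0$. The mean offloading rate is then bounded below, since an equal split of the band is feasible. Choose $y_0^*$ and $\lambda_i$ to balance the counters, and take the peak frequencies large enough.

## IV. Online Resource Management Algorithms

### A. An Online Solver

Let $\zeta=(\zeta_1,\dots,\zeta_H)$ be i.i.d. data, revealed one stage at a time. A *plan* $v$ chooses $v_k$ in a compact convex set $\mathcal C_k(\zeta_k)$, using $\zeta_1,\dots,\zeta_k$ and randomness independent of $\zeta$. Let $g(v,\zeta,\zeta_0)$ be a vector field that may use an extra independent sample $\zeta_0$, and let $\bar g$ be its mean over $\zeta_0$.

**Lemma 2** (after [11], [12])**.** Let $g^\circ$ be a fixed vector. Suppose that $\mathbb E\operatorname{diam}(\prod_k\mathcal C_k)^2\le\Lambda$ and that $\mathbb E\|g(v,\zeta,\zeta_0)-g^\circ\|^2\le\Lambda$ for all plans. Using $O((H+2)^{I+1})$ independent samples, evaluations of $g$, projections and linear minimizations, one can generate plans $v^1,\dots,v^I$ online such that

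$$\frac1I\sum_{n=1}^I\mathbb E\langle\bar g(v^n,\zeta),v^n-v\rangle\le\frac{2\Lambda}{\sqrt I}. \tag{2}$$

Here $v$ is any plan whose $k$th component is determined by the data and iterates up to stage $k$ and by independent randomness.

*Proof.* See Appendix A. ∎

### B. The Lookahead Lyapunov Algorithm

Fix $\theta\in(0,1)$ and put $\mu=\theta\epsilon_0/2$. For a block of $H$ slots that starts at $\Theta(0)=q$, define

$$f_q(u)=\sum_{t=0}^{H-1}\big[VP(t)+|\Theta(t+1)|\big]+\frac{\|\Theta(H)\|^2-\|q\|^2}{2\mu}.$$

Each $\Theta_j(t)$ is a nonnegative maximum of affine functions of the actions, so $f_q$ is convex.

**Algorithm 1** (parameters $\theta,n_0,\delta_0,I,G$).

1. Idle while recording $GN$ disjoint groups of states, each large enough for one run of the solver.
2. Repeat the following cycle: for $H=2,4,\dots,2^{n_0}$, run $2^{n_0}/H$ blocks of $H$ slots.
3. At the start of a block, round the counters up to multiples of $\delta_0$, obtaining $q$. Choose a group uniformly at random.
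4. Run the solver on the block's states, taking its samples from that group. Let $g$ be a subgradient of $f_q$, and let $g^\circ$ be the gradient of $\mu^{-1}\langle q,\sum_tx(t)\rangle$. Execute the average of the $I$ plans.

### C. A Two-Timescale Algorithm

The work of Algorithm 1 grows with $V$. Under Assumption 2 we avoid this by planning once per *frame* of $m$ slots. In this subsection and in the analysis of Algorithm 2, vectors range over the main counters.

Define the *regret* of an action by

$$\Delta(u)=P-P^\circ+\langle y^*,x-x^\circ\rangle\ge0 .$$

The CPU speeds are interior, so $1/K\le y_j^*\le K$. Since $\sum_{t<T}x(t)\le\Theta(T)$, every mean rate stable policy uses average power at least $\mathbb EP^\circ$. The policy $u^\circ$ has zero drift and is itself mean rate stable. Hence $P^*=\mathbb EP^\circ$, and

$$\mathbb EP-P^*=\mathbb E\Delta-\mathbb E\langle y^*,x\rangle. \tag{3}$$

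Choose $m$ so that $h:=m^{3/2}/V\le1/16$, and put $D=h^{-1/4}$. Let $u_y$ be a best response to $y^*+y/\sqrt m$, and define

$$b(y)=\sqrt m\,\mathbb E[x(u_y)-x^\circ],\qquad c(y)=m\,\mathbb E\Delta(u_y).$$

The noise of frame $k$ is $X_k=m^{-1/2}\sum_tx^\circ(t)$, summed over that frame. Let $\hat X_k$ be $X_k$ clipped coordinatewise to $[-B_0,B_0]$, where $B_0\geq1$. Write $\partial z_k=z_k-z_{k-1}$.

**Algorithm 2** (parameters $m,\eta_1,n_0,B_0,Z,H,I$).

1. *Start.* Idle while recording the samples for one run of the solver. They are reused in every block. Draw $B$ uniformly from $\{2B_0,4B_0,\dots,2^{n_0}B_0\}$ and set $B_1=K_1B$. Quantities indexed by frames $k\le0$ are zero.

2. *Plan.* On each block of $H$ frames, run the solver with one stage per frame and $g^\circ=0$. The variables are backlog targets $z_k\in[0,Z]^{N+1}$, with $z_0=z_H=0$, and prices $y_k\in[-B,B]^{N+1}$. The components of $\bar g$ are
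$$h\mathbf 1-y_k+y_{k+1}\ \text{ for }z_k,\qquad \partial z_k-\hat X_k-b(y_k)\ \text{ for }y_k.$$
Each $b(y_k)$ is estimated by an empirical mean over $\lceil m^{3/4}\rceil$ sample states.

3. *Smooth.* Number the frames consecutively across blocks, and let $\bar z_k$ be the average of the iterates $z_k^n$. In each coordinate, let $\hat z_k$ be the point within $2B_1$ of $\hat z_{k-1}$ that is closest to $\min\{\bar z_k,B_1^2/\eta_1\}$.

4. *Execute.* In each slot of frame $k+1$, draw $n$ uniformly from $\{1,\dots,I\}$ and take the action $u_{y_k^n}$. Put
$$\nu(t)=x(u_{y_k^n})-(\partial\hat z_k-\hat X_k)/\sqrt m .$$
Then lower the CPU speed of each main counter ($l_i$ or $\sigma/N$) by its coordinate of $\gamma(t)/\sqrt m$, where
$$\gamma(t)=\hat X_k-\tilde X_k+\chi(t)-m^{-3/2}.$$

5. *Guard.* The terms $\chi$ and $\tilde X$ are defined separately for each main counter.
   - Let $S$ be the running sum of $\nu/\sqrt m+\chi/m$ within the frame.
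   - A frame starts at level $0$. Level $\ell$ ends, and the next begins, once $S$ has fallen by more than $D2^{-\ell-1}$ since level $\ell$ began.
   - At levels $1\le\ell\le\ell^*:=\lfloor0.1\log_2m\rfloor$, set $\chi=K_14^\ell/D$. Otherwise set $\chi=0$.
   - The frame is *bad* if level $\ell^*$ ends, if $|S|$ exceeds $m^{1/4}$, or if $\rho_j(t)>m^{1/8}$ in some slot.
   - $\tilde X_{k+1}$ is $0$ if frame $k+1$ is bad, and is the final value of $S$ otherwise.

## V. Performance Analysis

We first show that, from any starting backlog, block plans can match any policy on average over the block lengths.

**Lemma 3.** Let $\pi$ have finite $c_\pi:=J_V(\pi)+VP^*$. There are numbers $\varepsilon_H\ge0$, $H=2,4,8,\dots$, with $\sum_H\varepsilon_H\le K(c_\pi+N)$, such that for every $q\ge0$,

$$\inf_{\text{plans}}\mathbb Ef_q\le H\big[c_\pi+K\theta(1+V)N+\varepsilon_H/\mu\big].$$

*Proof.* See Appendix B. ∎

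The next three lemmas use Assumption 2. The first bounds the sensitivity of the bandwidth allocation uniformly in $N$.

**Lemma 4.** For every main counter $j$ and every $\delta>0$,

$$\mathbb E\sup|x_j-x_j^\circ|\le K\delta, \tag{4}$$

where the supremum is over best responses to prices $y$ with $\|y-y^*\|_\infty\le\delta$. Consequently $\|b(y)\|_\infty\le K\|y\|_\infty$, and every action rule satisfies

$$\mathbb E|x-x^\circ|\le\mathbb E\Delta/\delta+KN\delta. \tag{5}$$

*Proof.* See Appendix C. ∎

To describe the problem solved by the planner, put

$$\psi(y)=c(y)+\langle y,b(y)\rangle=m\,\mathbb E\min_u\big[\Delta(u)+\langle y,x(u)\rangle/\sqrt m\big],$$

$$G_B(b)=\max_{\|y\|_\infty\le B}\big[\psi(y)-\langle y,b\rangle\big],\qquad F(B)=\inf_z\frac1H\sum_{k=1}^H\mathbb E\big[G_B(\partial z_k-\hat X_k)+h|z_k|\big].$$

The infimum is over plans with $z_k\in[0,Z]^{N+1}$ and $z_0=z_H=0$. The function $F$ is nonnegative and nondecreasing. We will use the implication

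$$\psi(y)\le c'+\langle y,b'\rangle\ \text{ for all }y\quad\Longrightarrow\quad G_B(b)\le c'+B|b-b'|. \tag{6}$$

**Lemma 5.** With $\tilde J=mJ_V^*/V$ and $Z\geq1$,

$$F(B)\le\tilde J+KB(N+\tilde J)\Big[B_0^{-3}+m^{-1/8}+\frac{B_0}{h\sqrt Z}+\frac1{hH}\Big].$$

*Proof.* See Appendix D. ∎

Let $\bar b_k$ and $\bar c_k$ be the averages over $n$ of $b(y_k^n)$ and $c(y_k^n)$. Put $\hat e_k=\partial\hat z_k-\hat X_k-\bar b_k$.

**Lemma 6.** Consider steps 4 and 5 with any causal inputs that satisfy $\hat z_k\ge0$, $\|\partial\hat z_k\|_\infty\le2B_1$ and $\|y_k^n\|_\infty\le B$. For large $m$ the actions are feasible, and for every $\theta\in(0,1]$,

$$\frac mVJ_V\le\operatorname{avg}\Big[(1+\theta)\bar c_k+h|\hat z_k|+\frac K\theta\|\hat e_k\|^2\Big]+\frac{KN}\theta\big(h^{3/4}+B_0^{-2}+o(1)\big).$$

The threshold on $m$ and the term $o(1)$ as $m\to\infty$ depend only on $K_0$, an upper bound on $B$ and a lower bound on $h$.

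*Proof.* See Appendix E. ∎

**Theorem 1.** Let Assumption 1 hold, and let $V>0$ and $\eta\in(0,1)$. With parameters that depend only on $(K_0,V,\eta)$, Algorithm 1 keeps all buffers mean rate stable and achieves

$$J_V\le(1+\eta)J_V^*.$$

It performs at most $C(K_0,V,\eta)$ operations per slot on average and stores at most $C(K_0,V,\eta)N$ states. Of the distributions it needs only the bound $K_0$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\eta\in(0,1)$.

1. For all $V>0$, $\ N(1+V^{1/3})/K\le J_V^*\le KN(1+V^{1/3})$.
2. There is $V_0=V_0(K_0,\eta)$ such that, for $V\ge V_0$ and given $y^*$, Algorithm 2 achieves $J_V\le(1+\eta)J_V^*$. It performs at most three operations per slot on average and stores at most $C(K_0,\eta)V^{2/3}$ states.
3. Hence, given $y^*$, the factor $1+\eta$ is attainable for all $N$ and all $V>0$ with at most $C(K_0,\eta)$ operations per slot on average.

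*Proof.* See Appendices F and G. ∎

**Remark 2.** The competitors include both algorithms of [1] at every value of their control parameter. When the time averages converge, no policy improves both our excess power and our backlog by a factor above $1+\eta$. In regular systems, the substitution $V'=V^{2/3}$ gives an $[O(1/V'),O(\sqrt{V'})]$ tradeoff per device, and no task is dropped.

**Remark 3.** The constants $C$ and $V_0$ produced by the proofs are iterated exponentials in $1/\eta$. Independence of $V$ is proved only under Assumption 2 and with $y^*$ supplied.

## VI. Conclusions

For bounded per-device parameters and a fixed Slater margin, the optimal power–delay objective of a multi-user MEC system can be approached to any fixed factor above one. The number of convex programs per slot does not grow with the number of devices. In regular systems with known multipliers, it does not grow along the tradeoff curve either. Two questions remain open: whether the dependence on $1/\eta$ can be made polynomial, and whether independence of $V$ holds without regularity.

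## Appendix

### A. Proof for Lemma 2

Let $v_k^1$ minimize $\langle g_k^\circ,\cdot\rangle$ over $\mathcal C_k$. Suppose the procedure for the first $n$ iterates is defined. After stage $k$, copy its state and run the copy to stage $H$ on fresh samples. Let $\hat g_k^n$ be the $k$th component of $g$ at the copy's $n$th plan. Let $v_k^{n+1}$ be the projection of $v_k^n-\hat g_k^n/\sqrt I$ onto $\mathcal C_k$. Each level calls the previous one at most $H+1$ times, which gives the stated count.

The projection inequality gives

$$\langle\hat g^n,v^{n+1}-v\rangle\le\tfrac{\sqrt I}2\big(\|v^n-v\|^2-\|v^{n+1}-v\|^2-\|v^{n+1}-v^n\|^2\big).$$

Apply Young's inequality to $\langle\hat g^n-g^\circ,v^n-v^{n+1}\rangle$, sum over $n$, and use $\langle g^\circ,v^1-v^{I+1}\rangle\le0$. On every sample path,

$$\sum_n\langle\hat g^n,v^n-v\rangle\le\frac{\sqrt I}2\|v^1-v\|^2+\frac1{2\sqrt I}\sum_n\|\hat g^n-g^\circ\|^2. \tag{7}$$

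Let $\mathcal F_k^n$ be generated by $\zeta_{\le k}$ and the $\hat g_{k'}^{n'}$ with $k'\le k$ and $n'<n$. Given $\mathcal F_k^n$, the copy and the real continuation have the same law. Hence the right side of (7) has mean at most $\Lambda\sqrt I$.

Later iterates never influence earlier ones, so

$$\mathbb E[\hat g_k^n\mid\mathcal F_k^n]=\mathbb E[\bar g_k(v^n,\zeta)\mid\mathcal F_k^{I+1}].$$

Let $\delta_k^n$ be $\hat g_k^n$ minus this mean. These errors are martingale differences in $n$, and $\mathbb E\|\delta^n\|^2\le\Lambda$. Replacing $\hat g^n$ by $\bar g(v^n,\zeta)$ therefore changes the mean of the left side of (7) by $\mathbb E\langle\sum_n\delta^n,v-v^1\rangle\le\Lambda\sqrt I$. This proves (2). ∎

### B. Proof for Lemma 3

Trim $\pi$ as in Lemma 1. Simulate it on independent states for a number of slots uniform on $\{0,\dots,T-1\}$, and continue it on the states of the block. This *randomly started* copy gives a plan $u^\pi$ and counters $\Theta^\pi(0),\dots,\Theta^\pi(H)$. We test the plan $(1-\theta)u^\pi+\theta u^{\rm S}$, where $u^{\rm S}$ is the Slater policy, and let $T\to\infty$.

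Fix a counter and drop its index. Let $Y$ follow (1) from $0$, with inflow $a^{\rm S}$ and service $d^{\rm S}-\epsilon_0/2$. Its increments have mean at most $-\epsilon_0/2$ and exponential moments, so $\mathbb EY(t)^2\le K$. Subadditivity of $(\cdot)^+$ gives, by induction,

$$\Theta(t)\le(q-\mu t)^++(1-\theta)\Theta^\pi(t)+\theta Y(t). \tag{8}$$

Put $q'=(q-\mu H)^+$. Comparison with an integral gives

$$\sum_{t=1}^H(q-\mu t)^+\le\frac{q^2-q'^2}{2\mu}. \tag{9}$$

For the terminal term, $\Theta(H)=\max\{q+\sum_tx(t),\hat\Theta(H)\}$, where a hat denotes the same recursion started from $0$. As in (8), $\hat\Theta(H)\le\hat\Theta^\pi(H)+\theta Y(H)$.

Let $E=\Theta^\pi(H)-\Theta^\pi(0)$, and let $E'$ be the centered sum of the Slater net inputs. Then

$$q+\sum_tx(t)\le q'+(1-\theta)E+\theta E'.$$

We have $\mathbb EE'^2\le KH$. Mean rate stability gives $\mathbb EE\to0$ as $T\to\infty$. Therefore

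$$\mathbb E\Theta(H)^2\le q'^2+2\,\mathbb E\big[E^2+\hat\Theta^\pi(H)^2\big]+K\theta^2H+o(1). \tag{10}$$

Both $|E|$ and $\hat\Theta^\pi(H)$ are at most $\max\{\Theta^\pi(0),\Theta^\pi(H)\}$. Both are also at most $\sum_t\rho(t)$, and the Chernoff bound gives $\mathbb E[((\sum_t\rho(t)-KH)^+)^2]\le K$.

Pass to a subsequence of $T$ along which, for every dyadic $H$, the limit

$$\varepsilon_H=\frac KH\Big(N+\lim_T\frac1T\sum_{t<T}\sum_j\beta_j\,\mathbb E\min\{\Theta_j(t),H\}^2\Big)$$

exists, where the counters are those of $\pi$. The weighted sum of the middle terms of (10) is then at most $H\varepsilon_H+o(1)$. Combining (8)–(10) with $\theta^2/\mu\le K\theta$ gives the bound on $\inf\mathbb Ef_q$.

Finally, $\sum_{H\text{ dyadic}}\min\{s,H\}^2/H\le4s$ for $s\ge0$, and $\pi$ has average backlog at most $c_\pi$. Hence $\sum_H\varepsilon_H\le K(c_\pi+N)$. ∎

### C. Proof for Lemma 4

For $\delta\ge1/K$, (4) follows from $|x_j|\le\rho_j$, so assume that $\delta$ is small. Near $y^*$, each CPU speed is a bounded multiple of the square root of its price, and is therefore Lipschitz. It remains to treat the offloading rates.

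Rescale bandwidth and gains by constants so that $r_i=b_i\ln(1+\Gamma_ip_i/b_i)$, where $b_i$ is the bandwidth of device $i$. The radio part maximizes $\sum_i(\phi_ir_i-w_ip_i)$, with $\phi_i=y_i-y_0L_i/L_N\in[1/K,K]$. Optimizing $p_i$ for given $b_i$ gives

$$r_i=b_i\varsigma_i,\qquad\varsigma_i=\min\{t_i^+,\ln(1+\Gamma_ip_{i,\max}/b_i)\},\qquad t_i=\ln(\phi_i\Gamma_i/w_i).$$

The marginal value of bandwidth to device $i$ is $\phi_i\Upsilon(\varsigma_i)$, where $\Upsilon(s)=s-1+e^{-s}$. At an optimum, every device with $b_i>0$ has the largest marginal value.

The function $\Upsilon$ is convex, $\Upsilon'$ is concave, and both vanish at $0$. For $\lambda\in[1/K,K]$, the map $s\mapsto\Upsilon^{-1}(\lambda\Upsilon(s))$ is thus at least $s/K$, and its derivative is at most $K^2$.

*Claim.* Change every $\ln\phi_k$ by at most $\delta$, and multiply $\Gamma_i$ by $e^\Sigma$, where $\Sigma>K\delta(1+\ln^+\Gamma_i)$. Then any optimal rates before and after the change satisfy $r_i'\ge r_i$.

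To prove the claim, assume $r_i>0$. Then $t_i'\ge t_i+\Sigma-\delta>t_i>0$. If $b_i'\ge b_i$, the formula for $r_i$ gives the claim.

Otherwise some device $k\ne i$ has $b_k'>b_k$, because the band is exhausted after the change. Then $\varsigma_k'\le\varsigma_k+\delta$, and optimality gives

$$\phi_i'\Upsilon(\varsigma_i')\le\phi_k'\Upsilon(\varsigma_k'),\qquad\phi_k\Upsilon(\varsigma_k)\le\phi_i\Upsilon(\varsigma_i).$$

By the derivative bound and the concavity of $\Upsilon^{-1}$,

$$\varsigma_i'\le e^{2\delta}(\varsigma_i+K\delta)<\varsigma_i+\Sigma-\delta\le t_i'.$$

The middle step uses $\varsigma_i\le K+\ln^+\Gamma_i$. So device $i$ transmits at peak power after the change. Since $\ln(s/(e^s-1))$ is decreasing and $1$-Lipschitz,

$$r_i'=e^\Sigma\Gamma_ip_{i,\max}\frac{\varsigma_i'}{e^{\varsigma_i'}-1}\ge\Gamma_ip_{i,\max}\frac{\varsigma_i}{e^{\varsigma_i}-1}\ge r_i .$$

This proves the claim.

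Fix the other gains, and let $\varphi(s)\le Ke^s$ be the rate of device $i$ at $y^*$ when $\Gamma_i=e^s$. The claim with $\delta=0$ shows that $\varphi$ is nondecreasing. For $s\in[n,n+1)$, it places all the rates in (4) between $\varphi(s-\Sigma_n)$ and $\varphi(s+\Sigma_n)$, where $\Sigma_n=K\delta(1+n^+)$.

The integral of this gap over $[n,n+1)$ is at most $2\Sigma_n\varphi(n+1+\Sigma_n)$. The density of $\ln\Gamma_i$ on that interval is at most $K\exp(-e^n/K)$. Summing over $n\in\mathbb Z$ gives $K\delta$. This proves (4) for the devices, and averaging proves it for counter $0$.

For (5), let $v=-\delta\operatorname{sign}(x-x^\circ)$, and let $u'$ be a best response to $y^*+v$. Then

$$\Delta(u)-\delta|x-x^\circ|\ge\Delta(u')+\langle v,x'-x^\circ\rangle\ge-\delta|x'-x^\circ|.$$

Take expectations and apply (4). ∎

### D. Proof for Lemma 5

Take a trimmed policy of finite cost. Its main counters satisfy $\Theta(t+1)-\Theta(t)=x(t)$, so (3) gives

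$$\operatorname{avg}\big[V\Delta+|\Theta|\big]\le J_V(\pi). \tag{11}$$

Start the policy randomly as in Appendix B. We let $T\to\infty$ and $J_V(\pi)\downarrow J_V^*$, and omit the terms that vanish.

Let $z_k$ be $\Theta/\sqrt m$ at the end of frame $k$. With sums over that frame, put

$$c_k=\sum_t\mathbb E[\Delta(t)\mid\text{past}],\qquad b_k=m^{-1/2}\sum_t\mathbb E[x(t)\mid\text{past}].$$

Then $\mathbb E[c_k+h|z_k|]\le\tilde J$. The definition of $\psi$ as an expected minimum gives $\psi(y)\le c_k+\langle y,b_k\rangle$ for all $y$.

The residual $e_k=\partial z_k-\hat X_k-b_k$ equals $X_k-\hat X_k$ plus the martingale part of $m^{-1/2}\sum_t(x-x^\circ)$. Fourth moments give $\mathbb E|X_k-\hat X_k|\le KNB_0^{-3}$. By (5) with $\delta=m^{-1/2}$,

$$\mathbb E|x-x^\circ|\le K(N+\tilde J)m^{-1/2}.$$

Cauchy–Schwarz and the bounded third moments then give $\mathbb E\|x-x^\circ\|^2\le K(N+\tilde J)m^{-1/4}$. Therefore

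$$\mathbb E|e_k|\le K(N+\tilde J)(B_0^{-3}+m^{-1/8}).$$

Now cap $z$ at $Z$. This changes $\partial z_k$ only on the set $\mathcal S$ of coordinates where $z_k$ or $z_{k-1}$ exceeds $Z$. The weight of this set satisfies $\mathbb E\beta(\mathcal S)\le2\tilde J/(hZ)$. The new residual has norm at most $2|e_k|+B_0\beta(\mathcal S)+|b_k1_{\mathcal S}|$.

Take $y=-\sqrt Z\operatorname{sign}(b_k)1_{\mathcal S}$. By Lemma 4,

$$-KZ\beta(\mathcal S)\le\langle y,b(y)\rangle\le\psi(y)\le c_k-\sqrt Z\,|b_k1_{\mathcal S}|.$$

Hence $\mathbb E|b_k1_{\mathcal S}|\le K\tilde J/(h\sqrt Z)$.

Finally, setting $z_0=z_H=0$ adds at most $2\tilde J/h$ to the total expected residual of the block. The resulting plan is admissible for $F(B)$, and (6) gives the lemma. ∎

### E. Proof for Lemma 6

Fix a main counter and condition on the history before frame $k+1$. Then $\nu(t)$ has mean $-\hat e_k/\sqrt m$, where $|\hat e_k|\le3B_1$. For large $m$, $|\nu|\le\rho+1$.

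*The guard.* Consider a level with $\chi\ge2|\hat e_k|$. The increments $\nu+\chi/\sqrt m$ have mean at least $\chi/(2\sqrt m)$ and exponential moments. The exponential supermartingale bound shows that the level ends with probability at most

$$\exp(-\chi D2^{-\ell}/K)\le\exp(-2^\ell).$$

If $|\hat e_k|\le1/D$, this applies to every level $\ell\ge1$. In that case level $0$ ends with probability at most $K/D^2$, by Kolmogorov's inequality. If $|\hat e_k|>1/D$, the bound applies from a level at which $\chi\le K|\hat e_k|$. Summing over the levels gives, in both cases,

$$\mathbb E\chi(t)^2\le K(D^{-4}+\hat e_k^2). \tag{12}$$

For large $m$, the probability of a bad frame is at most

$$e^{-2^{\ell^*}}+2e^{-\sqrt m/K}+2me^{-m^{1/8}/K}\le\exp(-m^{1/11}).$$

In a good frame $S\ge-2D$ throughout, because the allowed falls sum to at most $D$ and the overshoots sum to $o(1)$.

*The corrections.* We have $|\gamma|=O(m^{1/4})$, and the best-response speeds are within $KB/\sqrt m$ of those of $u^\circ$. The actions are therefore feasible for large $m$.

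In a good frame, $\tilde X_{k+1}-X_{k+1}$ is the sum of $-\hat e_k$, the frame average of $\chi$, and a martingale. By (4) and Cauchy–Schwarz, the martingale has variance at most $K(B/\sqrt m)^{1/2}$. Bad frames contribute $o(1)$ to the second moment, and $\mathbb E(X_k-\hat X_k)^2\le KB_0^{-2}$. With (12) and $D^{-4}=h$,

$$\operatorname{avg}\|\gamma\|^2\le K\operatorname{avg}\|\hat e_k\|^2+KN\big(h+B_0^{-2}+o(1)\big). \tag{13}$$

The regret is the sum of a nonnegative radio term and CPU terms $\beta_j\Psi_j\ge0$. Each $\Psi_j$ is a function of one speed and vanishes at $u^\circ$. Near that point it is a cubic with second derivative in $[1/K,K]$, so $\Psi_j'^2\le K\Psi_j$. By Taylor's formula and Young's inequality, the corrected action has regret at most

$$(1+\theta)\Delta(u_{y_k^n})+\frac{K\|\gamma\|^2}{\theta m}. \tag{14}$$

*The backlog.* Let $\tilde S=S$ in good frames and $\tilde S=0$ in bad ones. When a fraction $\vartheta$ of frame $k+1$ has elapsed, put

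$$Y=\sqrt m\,\big[(1-\vartheta)(\hat z_{k-1}+\tilde X_k)+\vartheta\hat z_k+\tilde S+4D+1\big].$$

This definition is consistent at frame boundaries, and $Y\ge\sqrt m$. By step 4, the actual net input is

$$x(t)=Y(t+1)-Y(t)-m^{-2}+(\nu+\chi/\sqrt m)1_{\rm bad}. \tag{15}$$

In particular $\operatorname{avg}(-x)\le2m^{-2}$. The last term of (3) thus adds at most $KN/m$ to $mJ_V/V$.

Next, $\Theta(t+1)=\max\{\Theta(t)+x(t),a(t)\}$, and $a(t)\le\sqrt m$ in good frames. By (15), the overflow $O=(\Theta-Y)^+$ satisfies

$$O(t+1)\le(O(t)-m^{-2})^++K(1+\rho(t))1_{\rm bad}.$$

Over one frame the service totals $1/m$, while the input has conditional first and second moments at most $m^{-3}$. Squaring this recursion at frame boundaries and summing gives $\operatorname{avg}O\le1$.

By (12), $\mathbb E|\tilde S|\le K(1+\hat e_k^2)$, and the same bound holds for $\tilde X_{k+1}$. Since $m/V=h/\sqrt m$, the main counters add at most

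$$\operatorname{avg}\big[h|\hat z_k|+K\|\hat e_k\|^2\big]+KNhD$$

to $mJ_V/V$, where $hD=h^{3/4}$.

Any other counter $W_k$ of positive weight has $L_k<L_N$. Its net input is $x_0-\sum_{i>k}L_ir_i/N$. By Assumption 2 and (4), this has conditional mean at most $-1/K_0+o(1)$. The average of $W_k$ is therefore at most $K$, and these counters add only $KN/\sqrt m$.

The estimates involving $\hat e_k$ and $\hat z_k$ hold frame by frame, so they may be added before averaging. Together with (3), (13) and (14), they prove the lemma. ∎

### F. Proof for Theorem 1

*The solver error does not depend on $q$.* Put $S_j=\sum_t\rho_j(t)$. A subgradient of $\Theta_j(H)^2/2$ is $\Theta_j(H)$ times the gradient of an active affine piece. If that piece is $q_j+\sum_tx_j(t)$, then $|\Theta_j(H)-q_j|\le S_j$. Otherwise $\Theta_j(H)\le S_j$ and $q_j\le2S_j$. In both cases,

$$\|g-g^\circ\|^2\le C\sum_j\beta_j(1+S_j^2). \tag{16}$$

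The squared diameter obeys the same bound. Thus Lemma 2 applies with $\Lambda=CN$.

Given $q$ and the chosen group $\mathcal D$, let $\mathcal L(q,\mathcal D)\ge0$ be the expected value of $f_q$ at the executed plan, minus $\inf_{\text{plans}}\mathbb Ef_q$. If $\mathcal D$ were independent of $q$, convexity and (2) would give $\mathbb E\mathcal L\le CN/\sqrt I$, with $C$ independent of $I$.

*Reuse of samples.* Inequality (7) with $v=v^1$ bounds the loss in the linear part $\langle g^\circ,u\rangle$ of $f_q$, and (16) bounds the loss in the remainder. Hence, uniformly in $q$, the pathwise loss is at most $C\sum\sum_j\beta_j(1+\rho_j^2)$, where the outer sum runs over the states used. So $\mathcal L$ is dominated by a function of $\mathcal D$ with $L^2$ norm at most $CN$.

A nonnegative integer variable with mean $s$ has entropy at most $1+s$. Also, $W_k\le W_N$ gives $\sum_jq_j\le K|q|$. The entropy of $q$ is therefore at most $K(N+\mathbb E|q|)/\delta_0$.

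The $GN$ groups are independent, so their mutual informations with $q$ sum to at most this entropy. The mutual information between $q$ and the randomly chosen group is thus at most $K(1+\mathbb E|q|/N)/(\delta_0G)$. Pinsker's inequality, a maximal coupling and Cauchy–Schwarz give

$$\mathbb E\mathcal L\le\frac{CN}{\sqrt I}+\frac{C'(N+\mathbb E|q|)}{(\delta_0G)^{1/4}},$$

where $C'$ may depend on $I$ but not on $G$. By the monotonicity of (1), rounding the counters costs at most $\delta_0|q|/\mu$.

*Summation.* Choose $\pi$ with $J_V(\pi)\le(1+\eta/2)J_V^*$. Then $c_\pi\le K(1+V)N$. Given $\eta'\in(0,1/2)$, choose $\theta,n_0,\delta_0,I,G$ in this order.

Sum Lemma 3 and the errors above over the blocks. The quadratic terms telescope. Each block length occupies a fraction $1/n_0$ of the time, so the terms $\varepsilon_H/\mu$ contribute at most $K(1+V)N/(\mu n_0)$ per slot. The state that starts a block is also the last state of the preceding block. We obtain

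$$\operatorname{avg}\big[VP+(1-\eta')|\Theta|\big]\le c_\pi+\eta'N.$$

Thus $\operatorname{avg}|\Theta|\le K(1+V)N$, and Lemma 1 gives $J_V\le J_V(\pi)+K\eta'(1+V)N$. Since $J_V^*\ge N/K_0$, a small enough $\eta'$ gives the factor $1+\eta$. Finite cost implies stability, and the bounds on work and storage follow from Lemma 2. The parameters can be chosen uniformly over any bounded range of $V$. ∎

### G. Proof for Theorem 2

*Part 1.* For bounded $V$ the bounds follow from Section III-B, so let $V$ be large.

For the lower bound, take a trimmed policy of finite cost $J$, and let $m=\lceil V^{2/3}\rceil$. Each device's $x_i^\circ$ has mean zero, variance at least $1/K_0$ and a bounded fourth moment. By Hölder's inequality, $\mathbb E|\sum_{t<m}x^\circ(t)|\ge N\sqrt m/K$.

Now $\Theta(t+m)-\Theta(t)$ is the sum of $m$ consecutive net inputs. Averaging over $t$ and using (5) and (11) gives

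$$\frac{N\sqrt m}K\le2J+m\Big(\frac J{V\delta}+KN\delta\Big).$$

Taking $\delta$ to be a small multiple of $m^{-1/2}$ yields $J\ge NV^{1/3}/K$.

For the upper bound, apply Lemma 6 with $y=0$, $\hat z=0$, $B=B_0=\theta=1$ and $h\in[1/32,1/16]$. It gives $J_V\le KNV/m\le KNV^{1/3}$.

*Part 2: planning.* Lemma 4 and Cauchy–Schwarz give $\mathbb E(x_j(u_y)-x_j^\circ)^2\le K\sqrt B\,m^{-1/4}$. Each coordinate of the estimate of $b(y)$ therefore has second moment at most $KB^2$. Thus Lemma 2 applies with $\Lambda=CN$, where $C$ is independent of $m$. Every block starts from $z_0=0$ and has data independent of the stored samples, so (2) holds in every block.

Put $e_k^n=\partial z_k^n-\hat X_k-b(y_k^n)$, and let $\bar e_k$ be its average over $n$. For a comparison plan $(z,y)$, the inner product in (2) equals

$$\sum_k\Big[c(y_k^n)+h|z_k^n|-\langle y_k,e_k^n\rangle-h|z_k|-\psi(y_k^n)+\langle y_k^n,\partial z_k-\hat X_k\rangle\Big].$$

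The last two terms sum to at least $-G_B(\partial z_k-\hat X_k)$. Take $y_k=-B\operatorname{sign}\bar e_k$ and optimize over $z$. For any $\eta_2>0$ and large enough $I$, conditionally on $B$,

$$\operatorname{avg}\big[\bar c_k+h|\bar z_k|+B|\bar e_k|\big]\le F(B)+\eta_2N.$$

On the other hand, $\bar z$ is a plan, and $\psi(y)\le\bar c_k+\langle y,\bar b_k\rangle$ for all $y$. By (6),

$$F(B/2)\le\operatorname{avg}\big[\bar c_k+h|\bar z_k|+\tfrac B2|\bar e_k|\big].$$

These averages are true limits, because the blocks are identically distributed. Subtract the two inequalities and average over $B$. The differences $F(B)-F(B/2)$ telescope. With $\Phi=F(2^{n_0}B_0)+\eta_2N$, we obtain

$$\operatorname{avg}\big[\bar c_k+h|\bar z_k|\big]\le\Phi,\qquad\operatorname{avg}\big[B|\bar e_k|\big]\le2\Phi/n_0+2\eta_2N. \tag{17}$$

*Smoothing.* Fix a coordinate, and let $\Omega_k$ be the distance between $\hat z_k$ and $\min\{\bar z_k,B_1^2/\eta_1\}$. Since $|\hat X_k+\bar b_k|\le B_1$, step 3 gives

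$$\Omega_k\le(\Omega_{k-1}+|\bar e_k|-B_1)^+.$$

Over any initial segment of frames, $\Omega_k>0$ therefore holds at most $\sum|\bar e_k|/B_1$ times. The cap is exceeded at most $\eta_1\sum\bar z_k/B_1^2$ times.

We always have $\hat z_k\le B_1^2/\eta_1$ and $|\hat e_k|\le3B_1$. Moreover, $\hat e_k=\bar e_k$ unless one of those two events occurs at $k$ or $k-1$. Hence

$$\sum\hat z_k\le\sum\bar z_k+\frac{B_1}{\eta_1}\sum|\bar e_k|,\qquad\sum\hat e_k^2\le21B_1\sum|\bar e_k|+18\eta_1\sum\bar z_k. \tag{18}$$

*Choice of parameters.* Substituting (17) and (18) into Lemma 6 gives

$$\frac mVJ_V\le\Big(1+\theta+\frac{K\eta_1}{\theta h}\Big)\Phi+K\Big(\frac1{\eta_1}+\frac1\theta\Big)\Big(\frac\Phi{n_0}+\eta_2N\Big)+\frac{KN}\theta\big(h^{3/4}+B_0^{-2}+o(1)\big).$$

By Part 1, $\tilde J\ge Nh^{2/3}/K$. We make the following choices in order.

1. Take $\theta=\eta/10$.
2. Take $h_0$ so small that $KNh^{3/4}/\theta\le\eta\tilde J/10$ for $h\le h_0$. This is possible because $3/4>2/3$. Put $m=\lfloor(h_0V)^{2/3}\rfloor$, so that $h\in[h_0/2,h_0]$ for large $V$.
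3. Choose $\eta_1$, then $n_0$, then $\eta_2$, so that their terms are small multiples of $\eta\Phi$ or $\eta\tilde J$.
4. Choose $B_0$, and then $Z$ and $H$, so that their terms here and in Lemma 5 are small multiples of $\eta\tilde J$. For $B_0$ this uses $BB_0^{-3}\le2^{n_0}B_0^{-2}$.
5. Choose $I$ to achieve $\eta_2$. Finally, take $V_0$ so large that the remaining terms in $m$ are equally small.

All these choices depend only on $(K_0,\eta)$. They give $mJ_V/V\le(1+\eta)\tilde J$, as required.

*Work.* Each slot needs two best responses, $u^\circ$ and $u_{y_k^n}$. The noises of the stored frames are computed once. Planning then costs $Cm^{3/4}$ operations per frame, which is less than one per slot for large $V_0$. The stored sample contains at most $Cm\le CV^{2/3}$ states.

*Part 3.* Use Algorithm 2 for $V\ge V_0$ and Algorithm 1 for $V<V_0$. ∎
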